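\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\td}{\operatorname{trdeg}}

\title{Reachability of Linear Systems Is Decidable\\ Relative to Almost Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reachability between semi-algebraic sets, over unbounded time, for linear systems $\xi'=A\xi+u$ with trigonometric-exponential input. The exponents of the flow are generated by finitely many real parameters, and the frequencies are required to enter the flow only through sines and cosines. We prove that for Lebesgue-almost every value of the parameters, a single algorithm decides all such problems, given approximations of the parameters and one integer depending on them. Schanuel's Conjecture is not assumed, and the dimension, the Jordan blocks and the number of frequencies are unrestricted. The main tool is an effective zero--one law for linear flows on a torus that meet a moving semi-algebraic target. We deduce that the probability of reachability is computable when the parameters are uniform in a rational box, and that reachability is decidable in the ordinary sense for a dense set of computable parameters. The problem for prescribed algebraic eigenvalues remains open.
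\end{abstract}

\section{Introduction}

To verify a hybrid system one must at least be able to tell whether the dynamics of a single mode can carry an initial state to an unsafe one. The basic case is the linear system
\begin{equation}\label{sys}
\xi'=A\xi+u .
\end{equation}
Here $A\in\R^{n\times n}$, and each component of $u$ is a trigonometric-exponential polynomial (TEP), that is, a finite sum of terms $ct^je^{at}\cos bt$ and $ct^je^{at}\sin bt$. Let $\phi(x,t)$ be the solution starting at $x$. For an initial set $X$ and an unsafe set $Y$, the \emph{reachability problem} asks whether
\begin{equation}\label{reach}
\exists t\ge0\ \ \exists x\in X:\quad \phi(x,t)\in Y .
\end{equation}
We take $X$ and $Y$ semi-algebraic. Throughout, semi-algebraic sets and maps are given by first-order formulas with rational, or equivalently real algebraic, coefficients. They need not be open or bounded.

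Lafferriere, Pappas and Yovine \cite{LPY} decided \eqref{reach} for three families of matrices, with matching inputs: nilpotent matrices, diagonalizable matrices with eigenvalues in $\Q$, and diagonalizable matrices with eigenvalues in $i\Q$. The families with real and with imaginary spectrum were enlarged in \cite{Gan}. Chen and Ge \cite{CG} allow arbitrary algebraic eigenvalues, at two costs. Time is confined to a bounded interval, and termination depends on Schanuel's Conjecture.

Both costs reflect known obstacles. When $X$ is a point and $Y$ a hyperplane, \eqref{reach} is the Continuous Skolem Problem \cite{BDJB}. Its bounded version is decided in \cite{COW} under Schanuel's Conjecture, and no unconditional procedure is known. The same paper reduces the unbounded version to the bounded one for one independent frequency, and for two when the characteristic roots are simple. With two frequencies and repeated roots, a decision procedure would compute the Diophantine approximation types of all real algebraic numbers. A similar obstacle to deciding whether there are infinitely many zeros appears at order nine \cite{COW2}.

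In this paper we show that both obstacles are confined to a null set of spectra. Fix integers $r,s\ge0$ and $N\ge\max(1,r+s)$. A \emph{parameter} is a point $p=(q,\omega)\in\R^{N-s}\times\R^s$. The coordinates of $\omega$ are the frequencies. The first $r$ coordinates $\rho_1,\dots,\rho_r$ of $q$ are the rates, and any further coordinates are spare coefficients. Put
\[
y(t)=(e^{t},e^{\rho_1t},\dots,e^{\rho_rt}),\qquad
\chi_p(t)=(q,\ t,\ y(t),\ \cos\omega t,\ \sin\omega t),
\]
where $\cos$ and $\sin$ act coordinatewise. We call \eqref{sys} a \emph{$p$-system} if $\phi(x,t)=\Phi(x,\chi_p(t))$ for a semi-algebraic map $\Phi$. This map is the finite description of the system.

For example, let $\Lambda_p=\Z+\sum\Z\rho_j+i\sum\Z\omega_j$. Let $A=PJP^{-1}$, where $P$ is algebraic and $J$ is any real Jordan matrix with eigenvalues in $\Lambda_p$. Let $u=\zeta'-A\zeta$, where $\zeta$ is a vector of TEPs with algebraic coefficients and exponents in $\Lambda_p$. Then
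\begin{equation}\label{flow}
\phi(x,t)=Pe^{Jt}P^{-1}(x-\zeta(0))+\zeta(t),
\end{equation}
so this is a $p$-system. Every system \eqref{sys} with algebraic data has this form for some algebraic $p$. Moving $p$ slightly changes the eigenvalues and keeps the eigenvectors, the Jordan blocks and the resonances.

An \emph{oracle} for $p$ returns, on request $j$, a rational vector at distance less than $2^{-j}$ from $p$ in each coordinate. We prove the following, with no unproved hypothesis.
\begin{enumerate}
\item For almost every $p$, one algorithm decides \eqref{reach} for all $p$-systems and all $X,Y$. It uses an oracle for $p$ and one integer that depends only on $p$ (Theorem~\ref{main}). In particular, reachability is decidable relative to almost every pair $(A,u)$ of any given shape (Corollary~\ref{aesystem}).
\item For every $q$, an explicit integral determines whether the unsafe set is visited at arbitrarily late times for almost all $\omega$ or for almost none. The test is decidable when $q$ is algebraic (Corollary~\ref{zeroone}).
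\item If $p$ is uniform in a rational box, the probability of \eqref{reach} is computable from $\Phi,X,Y$ (Theorem~\ref{prob}).
\item For a dense set of computable $p$, reachability for all $p$-systems is decidable with no oracle (Theorem~\ref{computable}).
\end{enumerate}
The integer in the first statement cannot be dropped (Example~\ref{advice}). We prove nothing about a prescribed algebraic spectrum.

Neumann \cite{Neu} shows that almost all real instances of the Positivity Problem are robust. Karimov \cite{Kar} decides whether a discrete-time system stays safe under some inflation of a bounded initial set, and leaves the critical inflation open. Prefix-independent properties of parametric Markov chains are determined up to null sets in \cite{Bai}. In our first statement the sets may be chosen after $p$, and they may be tangent to a trajectory or be approached by it at infinity. The recent work \cite{Bac} on the discrete Skolem Problem concerns algebraic values at integer times and does not treat real time.

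The use of Ax's theorem \cite{Ax} in place of Schanuel's Conjecture for generic exponents is due to Bays, Kirby and Wilkie \cite{BKW}. Jones and Servi \cite{JS} used it to decide the real field with a generic power function and to construct a computable exponent of that kind. Section~2 adapts this idea to the coprimality argument of \cite{COW,CG}. The main new work concerns unbounded time. It uses the second moment method of metric number theory \cite{Har}. Khintchine's theorem for intervals with moving centres is studied in \cite{MR}. Our targets are curved, may have empty interior, and must be analysed effectively.

Section 2 treats exponential polynomials with generic exponents and settles bounded time. Section 3 proves the zero--one law. Section 4 gives the decision procedures, and Section 5 concludes. We write $|\cdot|$ for the Lebesgue measure of a set, and use effective quantifier elimination over $\R$ without comment.

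\section{Exponential polynomials with generic exponents}

\subsection{Common roots and multiple roots}

Let $m=1+r+s$ and $\lambda=(1,\rho_1,\dots,\rho_r,i\omega_1,\dots,i\omega_s)$. Let $\mathcal R$ be the polynomial ring over $\Q(i)$ in the $N+1+m$ variables $p,t,z_1,\dots,z_m$. For $f\in\mathcal R$ put
\[
f_p(t)=f(p,t,e^{\lambda_1t},\dots,e^{\lambda_mt}).
\]

\begin{definition}
A parameter $p\in\R^N$ is \emph{generic} if its coordinates are algebraically independent and, for all coprime $f,g\in\mathcal R$, the functions $f_p$ and $g_p$ have no common root in $\C\setminus\{0\}$.
\end{definition}

We use the following case of Ax's theorem \cite[Theorem 3]{Ax}. Let $a_1,\dots,a_d$ be holomorphic on a ball in $\C^N$ and linearly independent over $\Q$ modulo constants. Then
\[
\td_\C\C(a_1,\dots,a_d,e^{a_1},\dots,e^{a_d})\ge d+\operatorname{rank}(\partial a_i/\partial p_j).
\]

\begin{theorem}\label{generic}
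Almost every $p\in\R^N$ is generic.
\end{theorem}

\begin{proof}
Since $\mathcal R$ is countable, it suffices to treat one coprime pair $f,g$. Consider the analytic set
\[
\{(p,t)\in\C^N\times(\C\setminus\{0\}):f_p(t)=g_p(t)=0\}.
\]
It is a countable union of complex manifolds on each of which the projection to $\C^N$ has constant rank. If all these ranks are less than $N$, the projection is a countable union of complex manifolds of dimension less than $N$. Each of them meets $\R^N$ in a null set, and we are done.

Otherwise there is a holomorphic function $\tau$ without zeros on a ball in $\C^N$ such that $f_p(\tau(p))=g_p(\tau(p))=0$. Put $a_j=\lambda_j\tau$, and consider the field of meromorphic functions
\[
L=\Q(i)(p,\tau,e^{a_1},\dots,e^{a_m}).
\]
Its $N+1+m$ generators satisfy two coprime polynomial equations. Hence
\begin{equation}\label{tdup}
\td_\Q L\le N+m-1 .
\end{equation}

Choose a maximal family among the $a_j$ that is independent over $\Q$ modulo constants. Let $d$ be its size and $\varrho$ its Jacobian rank. Some $N-\varrho$ coordinates of $p$ complete its differentials to rank $N$. These coordinates are algebraically independent over the field generated over $\C$ by the family and its exponentials. By Ax's theorem, $L$ therefore contains $N+d$ elements algebraically independent over $\C$. So \eqref{tdup} gives $d\le m-1$.

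Thus $c=(v\cdot\lambda)\tau$ is constant for some nonzero $v\in\Z^m$. As functions of $p$, the $\lambda_j$ are linearly independent over $\C$. It follows that $c\ne0$ and that any two such vectors $v$ are proportional. Hence $d=m-1$. Both $c$ and $e^c$ lie in $L$, and one of them is transcendental by the Hermite--Lindemann theorem. Adjoining it to the $N+m-1$ elements independent over $\C$ contradicts \eqref{tdup}.
\end{proof}

\begin{corollary}\label{simple}
Let $p$ be generic and $0\ne f\in\mathcal R$. Then $f_p$ is not identically zero. If $f$ is square-free, every nonzero root of $f_p$ is simple.
\end{corollary}

\begin{proof}
By algebraic independence, distinct monomials in $z$ give distinct exponents, and their coefficients remain nonzero polynomials in $t$. This proves the first claim.

Distinct irreducible factors are coprime, so for the second claim we may take $f$ irreducible. We have $f_p'=g_p$ with $g=\partial_tf+\sum\lambda_jz_j\partial_{z_j}f\in\mathcal R$. If $f$ divides $g$, then $f_p'/f_p$ is entire and $f_p$ has no roots. Otherwise $f$ and $g$ are coprime, and genericity applies.
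\end{proof}

\subsection{Sign conditions on a bounded interval}

\begin{definition}
A \emph{condition} is a semi-algebraic subset $S$ of the space in which $\chi_p$ takes its values. Its set of hitting times is $H_p(S)=\{t\ge0:\chi_p(t)\in S\}$.
\end{definition}

For a $p$-system, \eqref{reach} says that $H_p(S)\ne\emptyset$ for the condition $S=\{\chi:\exists x\in X\ \Phi(x,\chi)\in Y\}$.

\begin{theorem}\label{bounded}
Given a condition $S$, an integer $T\ge1$ and an oracle for a generic $p$, one can decide whether $H_p(S)$ meets $[0,T]$.
\end{theorem}

\begin{proof}
The statement ``$0\le t\le T$ and $\chi_p(t)\in S$'' is a Boolean combination of sign conditions on finitely many entire functions $G_j(t)$ that are real on $\R$. By Euler's formulas, $G_j$ is an exponential times $(g_j)_p$ for a computable $g_j\in\mathcal R$. Discard the $g_j$ that are zero, and let $f$ be the square-free part of the product of the others. The Taylor coefficients of $f_p$ at $0$ are explicit polynomials in $p$, so we can compute its order of vanishing $\mu$ there.

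Search for nonzero rationals $t_0<\dots<t_l$ with $t_0<0$ and $t_l>T$, and for a rational $\eta>0$, with these properties:
\begin{itemize}
\item $f_p$ has no root on the boundary of any rectangle $[t_{k-1},t_k]+i[-\eta,\eta]$;
\item counted with multiplicity, $f_p$ has $\mu$ roots in the rectangle containing $0$ and at most one in each other rectangle.
\end{itemize}
Such data exist by Corollary~\ref{simple}. They can be verified by numerical evaluation and the argument principle.

Each rectangle now contains at most one distinct root. That root is real, because the roots of $f_p$ are those of $\prod G_j$ and so are symmetric under conjugation. The argument principle tells which $G_j$ vanish at it, and the others have the same sign there as at $t_k$. The values $G_j(t_k)$ are nonzero, so their signs can be computed. We have thus listed every sign vector that occurs on $[t_0,t_l]$.
\end{proof}

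\section{Shadows of a moving target}

In this section $q$ is an arbitrary fixed real vector and only $\omega$ varies. We call $q$ \emph{admissible} if it is algebraic and given exactly, or if its coordinates are algebraically independent and it is given by an oracle. In both cases the sign of any rational polynomial at $q$ can be computed. We write $f\asymp g$ if $f/g$ lies between two positive constants for large $t$.

\subsection{Large and small targets}

The first lemma is a standard dominant-term argument; compare \cite{AKOW} and \cite[Lemma 11]{Kar}.

\begin{lemma}\label{eventual}
1) For a first-order formula $\psi$, the truth value of $\psi(q,t,y(t))$ is constant for large $t$. If $q$ is admissible, this value and a threshold for it can be computed.

2) If $w\ge0$ is a semi-algebraic function, then $W(t)=w(q,t,y(t))$ is eventually zero, or $W(t)\asymp t^ae^{bt}$ for some $a\in\Q$ and $b\in\R$.
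\end{lemma}

\begin{proof}
1) A polynomial in $(q,t,y(t))$ is a finite sum of terms $ct^ae^{bt}$. Collect like terms. If any remain, the one with lexicographically largest $(b,a)$ determines the sign for large $t$. These steps are effective for admissible $q$.

2) Suppose that $W$ is eventually positive. A quantifier-free description of the graph of $w$ gives finitely many polynomials $\sum_jc_j(t)W^j$, with each $c_j$ a sum as in 1). For each large $t$, the number $W(t)$ is a root of one of them that is not identically zero, since otherwise nearby values would also satisfy the description.

At a root, the two largest terms have comparable size. Hence $W(t)$ is within a constant factor of one of finitely many functions $t^ae^{bt}$, with $a\in\Q$ and $b\in\Q+\sum\Q\rho_j$. Each of these alternatives is expressed by a formula. By 1), one of them holds for all large $t$.
\end{proof}

Volume is not a semi-algebraic function of a set, so we replace it by a quantity that is.

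\begin{definition}
A \emph{sheared box} with sides $w_1,\dots,w_d>0$ is a set
\[
\{x\in\R^d:\ 0\le x_i-a_i(x_1,\dots,x_{i-1})\le w_i\ \text{ for all } i\}
\]
with Borel functions $a_i$. Its volume is $w_1\cdots w_d$. For $\Delta\subset[-1,1]^d$, let $\bx(\Delta)$ be the supremum of $w_1\cdots w_d$ over the positive sides for which
\[
\exists a_1\,\forall x_1\in[a_1,a_1+w_1]\ \cdots\ \exists a_d\,\forall x_d\in[a_d,a_d+w_d]:\quad x\in\Delta .
\]
If there are no such sides, $\bx(\Delta)=0$. For $d=0$, both $\bx(\Delta)$ and $|\Delta|$ are $1$ if $\Delta\neq\emptyset$ and $0$ otherwise.
\end{definition}

In a semi-algebraic family of sets, $\bx(\Delta)$ is a semi-algebraic function of the parameters of the family. The $a_i$ can be chosen semi-algebraically, so $\bx(\Delta)\le|\Delta|$.

\begin{lemma}\label{box}
For a semi-algebraic family of sets $\Delta\subset[-1,1]^d$ and a rational $\eta\in(0,1)$, one can compute $C$ such that $|\Delta|\le C\bx(\Delta)^{1-\eta}$ for every member of the family.
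\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Compute a bound $M$ for the number of components of the fibres of $\Delta$ in the last coordinate. Let $\Delta_\ell\subset[-1,1]^{d-1}$ consist of the points whose fibre contains a closed interval of length $\ell$. These sets form a semi-algebraic family, and $\ell\bx(\Delta_\ell)\le\bx(\Delta)$. The measure of a fibre is at most $M$ times the length of its longest component. Therefore
\[
|\Delta|\le M\int_0^2|\Delta_\ell|\,d\ell
\le MC'\int_0^2\Big(\frac{\bx(\Delta)}{\ell}\Big)^{1-\eta}d\ell
\le\frac{2MC'}{\eta}\bx(\Delta)^{1-\eta},
\]
where $C'$ comes from the induction hypothesis.
\end{proof}

For the rest of this section let $s\ge1$, and put $\alpha=\omega/2\pi$. Cover $\R^s/\Z^s$ by the $2^s$ charts
\[
\theta_i(x)=\frac{\iota_i}{2}+\frac1\pi\arctan x_i,\qquad x\in[-1,1]^s,\quad \iota\in\{0,1\}^s .
\]
In each chart $\cos2\pi\theta_i$ and $\sin2\pi\theta_i$ are rational in $x_i$, and $1/2\pi\le d\theta_i/dx_i\le1/\pi$.

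\begin{definition}
A \emph{target} is a chart together with a semi-algebraic set $V$ of tuples $(q,t,y,x)$ with $x\in[-1,1]^s$. Put $V_t=\{x:(q,t,y(t),x)\in V\}$. We say that $\omega$ \emph{hits} $V$ at time $t$ if $\alpha t\in\theta(V_t)+\Z^s$.

Let $\pi_j$ delete the $j$th space coordinate. The \emph{shadow} of the target is
\[
v(t)=\sum_{j=1}^s|\pi_jV_t| .
\]
The target is \emph{large} if $\int_1^\infty v(t)\,dt=\infty$, and \emph{small} otherwise.
\end{definition}

A condition $S$ gives $2^s$ targets, and $t\ge0$ lies in $H_p(S)$ exactly when $\omega$ hits one of them at time $t$. Semi-algebraic sets are $\sigma$-compact. So the parameters with a hit in a given time interval form a $\sigma$-compact set, which is measurable.

\begin{lemma}\label{dichotomy}
If $V$ is large, there are $j$ and a rational $c>0$ with $\bx(\pi_jV_t)\ge c/t$ for large $t$. If $V$ is small, there are $C,c,T_0>0$ with $v(t)\le Ct^{-1-c}$ for $t\ge T_0$. For admissible $q$, one can decide which case holds and compute the constants.
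\end{lemma}

\begin{proof}
Apply Lemma~\ref{eventual} to $W_j(t)=\bx(\pi_jV_t)$. For some $c\in\{1,\frac12,\frac13,\dots\}$, either some $W_j(t)\ge c/t$ eventually, or every $W_j(t)\le t^{-1-2c}$ eventually. In the first case $v(t)\ge c/t$ eventually, so $V$ is large. In the second, Lemma~\ref{box} with $(1+2c)(1-\eta)=1+c$ gives the stated bound, so $V$ is small. For each $c$ both alternatives can be tested by Lemma~\ref{eventual}, and we try the values of $c$ in turn.
\end{proof}

\subsection{Small targets}

\begin{theorem}\label{small}
Let $V$ be small, let $\nu\ge1$ be an integer, and let $\varepsilon>0$ be rational. There is an integer $T\ge1$ such that the $\omega\in[-\nu,\nu]^s$ that hit $V$ at some time $t>T$ form a set of measure at most $\varepsilon$. For admissible $q$, such a $T$ can be computed.
\end{theorem}

\begin{proof}
Let $\Gamma=\{(t,x):t>T,\ x\in V_t\}$, and let $\partial\Gamma$ be its boundary in $(T,\infty)\times\R^s$. Suppose that $\alpha\ne0$ and that $\alpha t-m\in\theta(V_t)$ for some $t>T$ and $m\in\Z^s$. The line $t\mapsto\alpha t-m$ later leaves the chart, so it passes through a point of $\partial\Gamma$. Thus
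\[
\alpha\in\Psi_m(\partial\Gamma),\qquad\text{where }\Psi_m(t,x)=(\theta(x)+m)/t .
\]
In a strip $l\le t<l+1$ with $l\ge1$, only vectors $m$ with all $|m_i|\le3\nu l$ can occur. There are at most $(7\nu l)^s$ of them, and each $\Psi_m$ is $(5s\nu/l)$-Lipschitz on the strip. Summing over the strips, these $\alpha$ have measure at most $(35s\nu^2)^s\mathcal H^s(\partial\Gamma)$, where $\mathcal H^s$ is Hausdorff measure. It remains to make $\mathcal H^s(\partial\Gamma)$ small.

Substitute $(q,t,y(t))$ into the polynomials of a quantifier-free description of $V$. Let $F(t,x)$ be the product of those that do not become identically zero. Then $\partial\Gamma\subset\{F=0\}$, so $\partial\Gamma$ is covered by countably many smooth hypersurfaces. The absolute values of the coordinates of a unit normal sum to at least $1$. The area formula \cite[\S3.2]{Fed} therefore gives
\begin{equation}\label{area}
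\mathcal H^s(\partial\Gamma)\le\sum_{j=0}^s\int_{\R^s}\#\big(\partial\Gamma\cap\pi_j^{-1}(z)\big)\,dz ,
\end{equation}
where $\pi_0$ deletes $t$.

Write $F=\sum_kc_k(x)t^{a_k}e^{b_kt}$ with nonzero polynomials $c_k$ and distinct pairs $(b_k,a_k)$, the largest being $(b_1,a_1)$. On almost every line in \eqref{area}, $F$ is not identically zero. It then has at most $D$ roots on the line, where $D=\max(\deg_xF,\sum_k(a_k+1))$. For the lines in the time direction this follows from Rolle's theorem.

For $j\ge1$, the set $\pi_j(\partial\Gamma)$ lies in the closure of $\pi_j\Gamma$. The boundary of $\pi_j\Gamma$ is null, because it too lies in the zero set of a nonzero analytic function. So the terms with $j\ge1$ contribute at most $D\int_T^\infty v$. This tends to $0$ at the rate given by Lemma~\ref{dichotomy}.

For $j=0$, a root of $F$ with $t>T$ and $x\in[-1,1]^s$ forces $|c_1(x)|\le C/T$, with $C$ independent of $T$. This term is thus at most
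\[
D\,\big|\{x\in[-1,1]^s:|c_1(x)|\le C/T\}\big| ,
\]
which tends to $0$. For admissible $q$ we can compute $C$ and $D$, and approximate the last measure from above by covering with dyadic cubes. A search then finds $T$.
\end{proof}

\subsection{Large targets}

The delicate case is a shadow of size $1/t$, where each dyadic range of times gives only a bounded expected number of hits. The second moment estimate below loses a factor $\log t$ on each range. This loss is affordable because $\sum1/k$ diverges.

\begin{lemma}\label{overlap}
Let $K\subset\R^s$ be a cube of side $\ell\le1$, and let $\gamma,c_0>0$. For each large $Q=2^k$, let $w_1,\dots,w_s\in(0,\frac12]$ be numbers depending on $Q$ with
\[
w_1\cdots w_{s-1}\ge\gamma/Q,\qquad w_s\ge\gamma/Q .
\]
For $Q\le t<2Q$, let $E_t\subset K$ be sets, jointly Borel in $(t,\alpha)$, such that:
\begin{enumerate}
\item[(a)] for $\alpha\in E_t$ and each $i$, the point $\alpha_it\bmod1$ lies in an arc of length $w_i$ determined by $t,\alpha_1,\dots,\alpha_{i-1}$;
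\item[(b)] $\int_Q^{2Q}|E_t|\,dt\ge c_0|K|\,Q\,w_1\cdots w_s$.
\end{enumerate}
Then the points that lie in $E_t$ for arbitrarily large $t$ include a set of measure at least $24^{-s}c_0^2|K|$.
\end{lemma}

\begin{proof}
Let $\E$ denote the average over $K$. Implied constants may depend on $s,\ell,\gamma$. Put
\[
Z_k(\alpha)=\frac1{Qw_1\cdots w_s}\int_Q^{2Q}\mathbf 1_{E_t}(\alpha)\,dt ,
\]
so that $\E Z_k\ge c_0$. We claim that
\begin{equation}\label{second}
\E Z_kZ_{k'}\le24^s+O(k\,2^{k-k'})\qquad\text{for large }k\le k' .
\end{equation}

\emph{Step 1: reduction to a lattice count.} Let $Q'=2^{k'}$, with associated numbers $w_i'$. Fix $t\in[Q,2Q)$ and $t'\in[Q',2Q')$, and put
\[
x=t/t',\qquad L=2\ell Q',\qquad M=Q/\gamma .
\]
Note that $1/w_i\le M$ for every $i$. Define
\[
R_i=\#\{(b,a)\in\Z^2:|b|\le L,\ |bx-a|\le w_i\},\qquad e_i(x)=\frac{R_i}{Lw_i}.
\]
Fix $\alpha_1,\dots,\alpha_{i-1}$. If $\alpha\in E_t\cap E_{t'}$, then $\alpha_it'=m+\vartheta$, with $m\in\Z$ and $\vartheta$ in a fixed interval of length $w_i'$. Also $x(m+\vartheta)\bmod1$ lies in a fixed arc of length $w_i$. For a given $\vartheta$, two possible values of $m$ differ by an integer $b$ counted in $R_i$. So the possible $\alpha_i$ lie in a set of measure at most $w_i'R_i/t'\le2\ell w_iw_i'e_i$. By Fubini's theorem,
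\begin{equation}\label{avg}
\E Z_kZ_{k'}\le\frac{2^s}{QQ'}\int_{Q'}^{2Q'}\!\int_Q^{2Q}\prod_{i=1}^se_i(t/t')\,dt\,dt' .
\end{equation}

\emph{Step 2: the count.} The number $R_i$ counts the integer points of a symmetric parallelogram of area $4Lw_i$. There are three cases.
\begin{itemize}
\item The points are not collinear. Their convex hull has area $\sigma\ge2$, and Pick's formula gives $R_i\le2\sigma+2\le3\sigma$. So $e_i\le12$.
\item The origin is the only point. Then $e_i\le M/L=O(Q/Q')$.
\item The points are multiples of a primitive vector $(b,a)$ that is itself counted. Here $b\ge1$ after a change of sign, since $w_i<1$. With $z=L|bx-a|$ we get $e_i\le3\min\big(1/(bw_i),\,1/z\big)$.
\end{itemize}
The parallelograms are nested, so $(b,a)$ is the same for all $i$ in the third case. Let $U$ be the set of those $i$ in the third case with $e_i>12$. If $U$ is empty, then $\prod e_i\le12^s+O(Q/Q')$. Otherwise $b\le M$, $z<1$, and
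\begin{equation}\label{resonant}
\prod_{i=1}^se_i=O\Big(\prod_{i\in U}\min\Big(\frac1{bw_i},\frac1z\Big)\Big).
\end{equation}

\emph{Step 3: averaging.} We have $Q/2Q'\le x\le2Q/Q'$. Since $Lbx\ge\ell Q>1$, the inequality $z<1$ excludes $a=0$. As $|bx-a|<1/2$, it follows that $1\le a\le2bx\le4bQ/Q'$.

For fixed $t'$ we have $dt/Q\le(2Q'/Q)\,dx$, and for fixed $(b,a)$ we have $|dx|=dz/(Lb)$. Sum \eqref{resonant} over the at most $4bQ/Q'$ values of $a$, and then over $b$. For each nonempty $U$, the contribution to \eqref{avg} is
\[
O\Big(\frac1L\sum_{1\le b\le M}I_b\Big),\qquad
I_b=\int_0^1\prod_{i\in U}\min\Big(\frac1{bw_i},\frac1z\Big)dz .
\]
If $U$ has at most two elements, then $I_b\le\int_0^1\min(M/b,1/z)^2\,dz\le2M/b$.

If $U$ has at least three elements, choose $j\in U$, taking $j=s$ if $s\in U$. The factors with $i\ne j$ have product at most $b^{-2}(w_1\cdots w_{s-1})^{-1}\le M/b^2$. Hence
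\[
I_b\le\frac M{b^2}\int_0^1\min(M,1/z)\,dz=\frac{M(1+\log M)}{b^2}.
\]
In both cases $\sum_bI_b=O(kQ)$. This proves \eqref{second}.

\emph{Step 4: conclusion.} Put $Z=\sum_{k=k_0}^{k_1}Z_k/k$ and $G=\sum_{k=k_0}^{k_1}1/k$. Then $\E Z\ge c_0G$, while \eqref{second} gives $\E Z^2\le24^sG^2+O(G)$. By the Cauchy--Schwarz inequality, $Z>0$ on a proportion at least $c_0^2/(24^s+O(1/G))$ of $K$. Let $k_1\to\infty$, so that $G\to\infty$, and then let $k_0\to\infty$.
\end{proof}

\begin{theorem}\label{large}
If $V$ is large, almost every $\omega$ hits $V$ at arbitrarily large times.
\end{theorem}

\begin{proof}
We find a continuous graph inside the target and count the trajectories that cross it. Let $\Gamma=\{(t,\theta(x)):t\ge1,\ x\in V_t\}$. By Lemma~\ref{dichotomy}, after renumbering, $\bx(\pi_sV_t)\ge c/t$ for large $t$. A prime will denote the first $s-1$ space coordinates.

\emph{Step 1: sheared boxes.} Choose a sheared box of volume at least $c/2t$ in $\pi_sV_t$, semi-algebraically in $(q,t,y)$. Its sides lie between $2^{-s}c/t$ and $2$. By Lemma~\ref{eventual}, each side is therefore comparable to a power of $t$, and varies by a bounded factor on $[Q,2Q]$.

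Pass to the coordinates $\theta$ and shorten the sides. For large $Q=2^k$ and $t\in[Q,2Q)$, the slice of $\pi_s\Gamma$ at $t$ then contains a sheared box $B_t$, jointly Borel in $t$. Its sides $w_1,\dots,w_{s-1}\le\frac12$ depend only on $Q$, and
\[
\beta:=w_1\cdots w_{s-1}\ge\gamma_0/Q
\]
for a constant $\gamma_0>0$. For $s=1$ this just says that the slice is nonempty, with $\beta=1$.

\emph{Step 2: a continuous graph.} The set $\Gamma$ is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{DM}. We use definable choice, cell decomposition and uniform finiteness \cite{vdD}. There are a definable open set $D\subset\pi_s\Gamma$, with $\pi_s\Gamma\setminus D$ null, and a continuous function $h:D\to\R$ whose graph lies in $\Gamma$.

Let $D^\sigma=\{z:z+[-\sigma,\sigma]^s\subset D\}$. It is obtained from $D$ by shrinking in the $s$ coordinate directions one after another. At each stage, every line in the current direction meets the current set in a bounded number of intervals, uniformly in $\sigma$. Each interval loses length at most $2\sigma$. Hence
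\[
\big|(D\setminus D^\sigma)\cap\{Q\le t<2Q\}\big|\le C_0\sigma Q
\]
for a constant $C_0$.

Fix a cube $K=K'\times I\subset[-\nu,\nu]^s$ of side $\ell\le1$, where $\nu\ge1$. Put $\delta=\varepsilon/Q$, where $\varepsilon\in(0,1]$ satisfies $C_0\nu\varepsilon\le\gamma_0/2$. Then
\[
G_Q=\{(t,\theta'):Q\le t<2Q,\ \theta'\in B_t\}\cap D^{\nu\delta}
\]
has measure at least $Q\beta/2$.

\emph{Step 3: crossings.} Let $\alpha'\in K'$, and suppose that $z=(t,\theta')\in G_Q$ with $\theta'\equiv\alpha't$ modulo $\Z^{s-1}$. The point $\theta'$ is unique, since the chart has side $\frac12$. The segment $z+\tau(1,\alpha')$, $0\le\tau\le\delta$, lies in $D$. So
\[
\psi(\tau)=\alpha_s(t+\tau)-h\big(z+\tau(1,\alpha')\big)
\]
is continuous. We have $\psi(\delta)-\psi(0)=\delta(\alpha_s-\eta)$, where $\eta$ depends on $t$ and $\alpha'$ but not on $\alpha_s$.

Put $w_s=\ell\delta/4$. If $\eta$ is at most the midpoint of $I$, require that $\alpha_s$ lie in the top quarter of $I$ and that $\psi(0)\in[-w_s,0]+\Z$. Otherwise require that $\alpha_s$ lie in the bottom quarter and that $\psi(0)\in[0,w_s]+\Z$. In either case $\psi$ takes an integer value. Hence $\omega=2\pi\alpha$ hits $V$ during $[t,t+\delta]$.

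Let $E_t$ be the set of $\alpha\in K$ that meet all these requirements. These sets satisfy (a) of Lemma~\ref{overlap}. For large $t$, the admitted $\alpha'$ have measure at least $(\ell/2)^{s-1}$ times that of the slice of $G_Q$ at $t$. For each of them, the admitted $\alpha_s$ have measure at least $\ell w_s/8$. So (b) holds with $c_0=2^{-s-3}$, and the lemma applies with $\gamma=\min(\gamma_0,\ell\varepsilon/4)$.

The $\alpha$ with arbitrarily late hits thus fill at least a proportion $24^{-s}c_0^2$ of every cube of side at most $1$. By the Lebesgue density theorem, their complement is null.
\end{proof}

The charts distort volumes by bounded factors. Lemma~\ref{dichotomy} and Theorems~\ref{small} and~\ref{large} therefore give the following law.

\begin{corollary}\label{zeroone}
Let $s\ge1$, let $S$ be a condition, and let $q$ be any real vector. Put
\[
S_t=\{\theta\in(\R/2\pi\Z)^s:(q,t,y(t),\cos\theta,\sin\theta)\in S\}.
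\]
If $\int_1^\infty\sum_j|\pi_jS_t|\,dt$ diverges, then $H_p(S)$ is unbounded for almost every $\omega$. If it converges, then $H_p(S)$ is bounded for almost every $\omega$. For algebraic $q$ it is decidable which case holds.
\end{corollary}

\section{Reachability analysis of linear systems}

\subsection{Decision procedure for almost every parameter}

Fix an effective enumeration $V^1,V^2,\dots$ of all descriptions of targets, and put $\varepsilon_{\nu,j}=2^{-\nu-j}(2\nu)^{s-N}$.

\medskip
\noindent\textbf{Algorithm 1.}\\
\textbf{Input:} a condition $S$, an integer $\nu\ge1$ and an oracle for $p$.\\
\textbf{Output:} whether $H_p(S)$ is empty, nonempty and bounded, or unbounded.
\begin{enumerate}
\item Form the $2^s$ targets of $S$, and classify them by Lemma~\ref{dichotomy}.
\item If one of them is large, return ``unbounded''.
\item For each of these targets $V^j$, apply Theorem~\ref{small} with $\varepsilon=\varepsilon_{\nu,j}$. Let $T$ be the largest of the resulting times.
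\item Apply Theorem~\ref{bounded}. Return ``nonempty and bounded'' if $H_p(S)$ meets $[0,T]$, and ``empty'' otherwise.
\end{enumerate}
If $s=0$, replace steps 1--3 by Lemma~\ref{eventual}. It either shows that $H_p(S)$ is unbounded or gives a bound $T$ for it.

\begin{theorem}\label{main}
Algorithm 1 terminates for every generic $p$. For each $\nu$ there is a measurable set $\Omega_\nu\subset[-\nu,\nu]^N$, with complement in this cube of measure at most $2^{-\nu}$, such that for $p\in\Omega_\nu$ the answer is correct for every condition $S$ and every oracle for $p$.

Consequently, for almost every $p$ there is a $\nu$ with which Algorithm 1 decides \eqref{reach} for all $p$-systems and all semi-algebraic $X,Y$.
\end{theorem}

\begin{proof}
If $p$ is generic, then $q$ is admissible and every step terminates. For $s=0$ the answer is then always correct, and Theorem~\ref{generic} finishes the proof.

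Let $s\ge1$. When $V^j$ is small at $q$, let $T_j(q)$ be the least integer satisfying the conclusion of Theorem~\ref{small} with $\varepsilon=\varepsilon_{\nu,j}$. It is measurable in $q$, and it is at most the time computed in step 3, whichever oracle is used. Let $\Omega_\nu$ consist of the generic $p=(q,\omega)\in[-\nu,\nu]^N$ such that, for every $j$:
\begin{itemize}
\item if $V^j$ is large at $q$, then $\omega$ hits it at arbitrarily large times;
\item if $V^j$ is small at $q$, then $\omega$ does not hit it after time $T_j(q)$.
\end{itemize}
The algorithm is correct on $\Omega_\nu$. Genericity and the first requirement exclude null sets, by Theorems~\ref{generic} and~\ref{large}. By Fubini's theorem, the second excludes measure at most $\sum_j(2\nu)^{N-s}\varepsilon_{\nu,j}=2^{-\nu}$. In particular $\bigcup_\nu\Omega_\nu$ has full measure in $\R^N$.
\end{proof}

Taking for $S$ a single equation gives the Continuous Skolem Problem and the Infinite Zeros Problem in all orders.

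\begin{corollary}
For almost every $p$ there is an algorithm with the following property. Given an oracle for $p$ and a TEP with algebraic coefficients and exponents in $\Lambda_p$, it decides whether the TEP has a root in $[0,\infty)$ and whether it has infinitely many.
\end{corollary}

The spare coefficients allow us to pass from random spectra to random systems.

\begin{corollary}\label{aesystem}
Fix $n,m,d$, and consider the systems \eqref{sys} with
\[
u(t)=b_0(t)+\sum_{j=1}^m\operatorname{Re}\big(b_j(t)e^{\mu_jt}\big),
\]
where $\mu_j\in\C$, and $b_0\in\R[t]^n$ and $b_j\in\C[t]^n$ have degree at most $d$. For almost every $(A,\mu,b)$, there is an algorithm that uses an oracle for $(A,\mu,b)$ and decides \eqref{reach} for all semi-algebraic $X,Y$.
\end{corollary}

\begin{proof}
Put $\mu_0=0$. Outside a null set, the eigenvalues of $A$ are simple and differ from all $\mu_j$, and each eigenvector can be scaled to have first coordinate $1$. There are then unique polynomial vectors $\zeta_j$ of degree at most $d$ with $\zeta_j'+(\mu_j-A)\zeta_j=b_j$. The flow is \eqref{flow} with $\zeta=\sum_j\operatorname{Re}(\zeta_je^{\mu_jt})$.

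Keep one eigenvalue from each conjugate pair. Take as rates the real parts of the eigenvalues and of $\mu_1,\dots,\mu_m$. Take as frequencies the imaginary parts of the non-real eigenvalues and of $\mu_1,\dots,\mu_m$. Take as spare coefficients the real coordinates of the $\zeta_j$ and the remaining real coordinates of the eigenvectors. This makes the system a $p$-system, and $p$ is computable from $(A,\mu,b)$.

For each number of real eigenvalues, $p\mapsto(A,\mu,b)$ is a rational map between spaces of equal dimension. It therefore sends the null set excluded in Theorem~\ref{main} to a null set.
\end{proof}

\begin{example}
Identify $\R^2$ with $\C$. Take $A=0$, $X=\{0\}$, $Y=\{\xi:|\xi-5|<1\}$ and $u=\zeta'$, where
\[
\zeta(t)=t^a\big(e^{i\omega_1t}+e^{i\omega_2t}+e^{i\omega_3t}-2\big),\qquad a\in\{1,2\}.
\]
The critical values of $z_1+z_2+z_3$ on the torus $|z_j|=1$ have modulus $1$ or $3$. So $S_t$ is a tube of radius comparable to $t^{-a}$ around a moving closed curve, and its shadow is comparable to $t^{-a}$. For $a=1$ the system enters $Y$ at arbitrarily late times for almost every $\omega$. For $a=2$ the visits stop for almost every $\omega$, and Algorithm 1 reduces the question to a bounded interval.
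\end{example}

\begin{example}\label{advice}
No single algorithm is correct for almost every $p$, so the integer $\nu$ is needed. Consider the condition
\[
t\ge T\quad\text{and}\quad t^4(\sin^2\omega_1t+\sin^2\omega_2t)<1 .
\]
Its shadow is $O(t^{-2})$. For large $T$, Theorem~\ref{small} gives a set of $\omega$ of positive measure with no hit. The $\omega$ with a hit form an open set, which is dense because it contains every $\omega$ with $\omega_1/\omega_2\in\Q$. An algorithm that answers ``empty'' at some $\omega$ has used finitely many approximations, and these are valid on a neighbourhood of $\omega$. It therefore errs on a nonempty open set.
\end{example}

\subsection{Procedures without an oracle}

For a condition $S$ and a closed rational box $K\subset\R^N$ with nonempty interior, put
\[
R(S)=\{p\in K:H_p(S)\ne\emptyset\},\qquad R(S,T)=\{p\in K:H_p(S)\cap[0,T]\ne\emptyset\}.
\]
Thus $|R(S)|/|K|$ is the probability of reachability for uniformly distributed $p$.

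\begin{theorem}\label{prob}
Given $S$, $K$ and a rational $\varepsilon>0$, one can compute $|R(S)|$ to within $\varepsilon$. One can also compute an integer $T$ with $|R(S)\setminus R(S,T)|<\varepsilon$.
\end{theorem}

\begin{proof}
Choose $\nu$ with $K\subset[-\nu,\nu]^N$ and $2^{-\nu}<\varepsilon/2$. Run Algorithm 1 with the oracle that reads the binary digits of $p$. A terminating run reads finitely many digits, so it gives the same answer on a dyadic cube. We can enumerate these cubes together with their answers, and they cover almost all of $K$. Stop when less than $\varepsilon/2$ of the measure is uncovered. By Theorem~\ref{main}, the covered part of $K$ with an answer other than ``empty'' has measure within $\varepsilon$ of $|R(S)|$.

Adding the inequality $t\le T$ to $S$ lets us compute $|R(S,T)|$ in the same way. These numbers increase to $|R(S)|$, so a search finds $T$.
\end{proof}

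\begin{theorem}\label{computable}
Every nonempty open subset of $\R^N$ contains a computable $p$ for which \eqref{reach} is decidable, with no oracle, for all $p$-systems and all semi-algebraic $X,Y$.
\end{theorem}

\begin{proof}
Take a box $K$ in the open set. Call a closed subset of $K$ \emph{effective} if it is obtained from $K$ by removing a computably enumerable family of open rational boxes.

The non-generic points of $K$ are the union of a uniformly effective sequence of null sets $F_1,F_2,\dots$. These are the zero sets of nonzero rational polynomials, and the sets where a given coprime pair has a common root in a given annulus $1/l\le|t|\le l$.

Enumerate the conditions as $S_1,S_2,\dots$, and let $\langle j,l\rangle$ be a computable bijection from pairs of positive integers to positive integers. By Theorem~\ref{prob}, compute integers $T_{j,1}<T_{j,2}<\cdots$ with
\[
|R(S_j)\setminus R(S_j,T_{j,l})|<2^{-\langle j,l\rangle-1}|K| .
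\]
Run the procedure of Theorem~\ref{bounded} on all finite lists of oracle answers. Suppose that a run reports a hit of $S_j$ by time $T_{j,l}$, or no hit by time $T_{j,l+1}$. Then remove from $K$ the open box of points consistent with those oracle answers. For $i=\langle j,l\rangle$, let $C_i$ be the union of $F_i$ and what remains of $K$. The $C_i$ are uniformly effective. Every generic point of $C_i$ lies in $R(S_j)\setminus R(S_j,T_{j,l})$, so $|C_i|<2^{-i-1}|K|$.

We now use the standard construction of a computable point outside such sets. By compactness, we can compute a finite union $O_i\supset C_i$ of open rational boxes with $|O_i|<2^{-i-1}|K|$. The open set $O=\bigcup O_i$ has measure at most $|K|/2$, and its measure within any rational box is computable. Repeatedly halve all sides of the current box, starting from $K$, and keep a closed sub-box $K'$ with $|O\cap K'|<|K'|$. The boxes shrink to a computable point $p$. Since $O$ is open, $p\notin O$.

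This $p$ is generic, so every report about it is correct. Since $p\notin C_{\langle j,l\rangle}$, a hit of $S_j$ by time $T_{j,l+1}$ implies a hit by time $T_{j,l}$. By descent on $l$, the set $H_p(S_j)$ is nonempty exactly when it meets $[0,T_{j,1}]$. Theorem~\ref{bounded} decides this.
\end{proof}

\section{Conclusion}

For almost every parameter $p$, reachability between semi-algebraic sets is decidable for all $p$-systems relative to $p$, over unbounded time and without Schanuel's Conjecture. Ax's theorem handles bounded intervals. The shadow of the target then shows either that a hit occurs almost surely, or that the search may be stopped at a computable time with as small a risk as we wish.

Three questions remain. Algebraic spectra form a null set, and our results do not decide them. The proof of Theorem~\ref{large} needs the target to be independent of $\omega$, so families whose coefficients are tied to the frequencies are not covered in general. Finally, we give no complexity bound, since Theorem~\ref{generic} does not estimate the separation of roots.

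\begin{thebibliography}{99}
\bibitem{AKOW} S. Almagor, E. Kelmendi, J. Ouaknine, J. Worrell. Invariants for continuous linear dynamical systems. ICALP 2020. arXiv:2004.11661.
\bibitem{Ax} J. Ax. On Schanuel's conjectures. Ann. of Math. 93 (1971), 252--268.
\bibitem{Bac} F. Baccetti. The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319, 2026.
\bibitem{Bai} C. Baier et al. Parameter synthesis for parametric probabilistic dynamical systems and prefix-independent specifications. CONCUR 2022.
\bibitem{BKW} M. Bays, J. Kirby, A. J. Wilkie. A Schanuel property for exponentially transcendental powers. Bull. London Math. Soc. 42 (2010), 917--922.
\bibitem{BDJB} P. Bell, J.-C. Delvenne, R. Jungers, V. Blondel. The continuous Skolem--Pisot problem. Theoret. Comput. Sci. 411 (2010), 3625--3634.
\bibitem{CG} S. Chen, X. Ge. Reachability analysis of linear systems. arXiv:2204.00230, 2022.
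\bibitem{COW} V. Chonev, J. Ouaknine, J. Worrell. On the Skolem Problem for continuous linear dynamical systems. ICALP 2016. arXiv:1506.00695.
\bibitem{COW2} V. Chonev, J. Ouaknine, J. Worrell. On the zeros of exponential polynomials. J. ACM 70 (2023).
\bibitem{vdD} L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.
\bibitem{DM} L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. Israel J. Math. 85 (1994), 19--56.
\bibitem{Fed} H. Federer. Geometric Measure Theory. Springer, 1969.
\bibitem{Gan} T. Gan, M. Chen, Y. Li, B. Xia, N. Zhan. Reachability analysis for solvable dynamical systems. IEEE Trans. Automat. Control 63 (2018), 2003--2018.
\bibitem{Har} G. Harman. Metric Number Theory. Oxford University Press, 1998.
\bibitem{JS} G. Jones, T. Servi. On the decidability of the real field with a generic power function. J. Symbolic Logic 76 (2011), 1418--1428.
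\bibitem{Kar} T. Karimov. Verification of linear dynamical systems via o-minimality of the real numbers. arXiv:2410.13053, 2024.
\bibitem{LPY} G. Lafferriere, G. J. Pappas, S. Yovine. Symbolic reachability computation for families of linear vector fields. J. Symbolic Comput. 32 (2001), 231--253.
\bibitem{MR} G. Michaud, F. A. Ram\'irez. Toward Khintchine's theorem with a moving target: extra divergence or finitely centered target. Preprint, 2025.
\bibitem{Neu} E. Neumann. Decision problems for linear recurrences involving arbitrary real numbers. arXiv:2008.00583, 2020.
\end{thebibliography}

\end{document}
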